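# Tight deterministic evaluation complexity of an accelerated quadratic penalty method for nonconvex equality constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex equality constrained problems with Lipschitz first derivatives, an objective bounded from below and an approximately feasible starting point. No constraint qualification is assumed. Grapiglia showed that a quadratic penalty method finds an $\epsilon$-approximate KKT point with $\mathcal O(\epsilon^{-4})$ evaluations of the functions and their first derivatives. We give a quadratic penalty method that uses the same information, requires no problem constants, and needs $\mathcal O(\epsilon^{-2-1/(1+\nu)})$ evaluations when the second derivatives are $\nu$-Hölder continuous. The bound is $\mathcal O(\epsilon^{-5/2})$ for Lipschitz second derivatives, and $\mathcal O(\epsilon^{-3})$ with no assumption on second derivatives. These orders are optimal among dimension-independent bounds for deterministic first-order methods. If the number of constraints may grow like $\epsilon^{-2}$, the exponent $5/2$ remains optimal at every higher order of smoothness, even for convex objectives and cubic constraints.

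**Keywords:** quadratic penalty method; heavy-ball method; worst-case complexity; lower bounds

## 1. Introduction

### 1.1. Motivation and contributions

Quadratic penalty methods replace a constrained problem by unconstrained problems in which the squared constraint violation has an increasing weight $\sigma$. From a nearly feasible point, they reach an $\epsilon$-approximate Karush–Kuhn–Tucker (KKT) point even if the constraints are degenerate. The price is that $\sigma$ may have to be of order $\epsilon^{-2}$. Grapiglia [7, Theorem 4.3] proved that $\mathcal O(\epsilon^{-4})$ evaluations suffice with a first-order inner solver and initial weight $\sigma_0=\epsilon^{-2}$.

Without constraints, first-order methods become faster on smoother problems. This suggests the following question:

*How many first-order evaluations are needed to find an $\epsilon$-approximate KKT point without a constraint qualification, and how does this number depend on smoothness?*

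For equality constraints, an objective bounded from below, Lipschitz first derivatives and an approximately feasible starting point, we prove the following.

1. A quadratic penalty method with a heavy-ball inner solver needs $\mathcal O(\epsilon^{-2-1/(1+\nu)})$ evaluations if the second derivatives are $\nu$-Hölder continuous (Theorem 4.5). The case $\nu=0$ requires no second derivatives. The method knows neither $\nu$ nor any problem constant, and the bound has no logarithmic factor for any $\sigma_0\in[1,\epsilon^{-2}]$.
2. In sufficiently high dimension, every deterministic first-order method needs $\epsilon^{-2-1/(1+\nu)}$ evaluations on some such problem with one constraint (Theorem 5.3(a)).
3. With about $\epsilon^{-2}$ constraints, every such method needs $\epsilon^{-5/2}$ evaluations even if the derivatives of each order $p\ge2$ are bounded independently of $\epsilon$ (Theorem 5.3(b)).

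Thus the optimal exponent decreases from $3$ to $5/2$ as the second derivatives become Lipschitz continuous, and then stays at $5/2$.

### 1.2. Related literature

Without regularity of the constraints, first-order bounds of $\tilde{\mathcal O}(\epsilon^{-4})$ were also obtained by Lin, Ma and Xu [10] and by Goyens and Grapiglia [6]. For three times continuously differentiable problems, the latter authors obtain $\tilde{\mathcal O}(\epsilon^{-5/2})$ with an inner solver that evaluates Hessians. We reach this order with first derivatives only. Better rates are known under regularity assumptions [5,6]. In particular, Jiang et al. [8] obtain $\mathcal O(\epsilon^{-7/4})$ for inequality constraints under LICQ and Lipschitz Hessians.

Linearizing the constraints inside a penalty term is a classical device, analysed in [3,4,5]. Applied to an exact penalty with weight of order $\epsilon^{-1}$, the prox-linear analysis of [4] already leads to the order $\epsilon^{-3}$. We therefore claim no novelty for the exponent at $\nu=0$.

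For unconstrained problems, first-order methods attain the order $\epsilon^{-7/4}$ with Lipschitz Hessians [1,9] and, up to a logarithm, $\epsilon^{-5/3}$ with Lipschitz third derivatives [1]. The Lipschitz constants of the penalty function are of order $\sigma$, so direct use of the first result gives only $\sigma^{3/4}\epsilon^{-7/4}=\epsilon^{-13/4}$.

Our inner solver builds on the universal heavy-ball method of Marumo and Takeda [11] and the restarted methods of Li and Lin [9]. From these works we take the undamped momentum, the averaged iterate and the trapezoidal estimate of the energy. We add a Gauss–Newton metric, a proximal term on the constraint values, an averaged multiplier and different restart rules.

Our lower bounds use the scalar chain of Carmon et al. [2] and the resisting oracle technique [2,12]. The idea of slowing that chain down with quadratic chains is due to Zhou [13], who proved the optimality of the unconstrained exponents $7/4$ and $5/3$. The additional step in Theorem 5.3(b) is to cancel the quartic terms of the chain with squares of other constraints. A different obstruction to acceleration, in a model with projection oracles, is given in [14].

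### 1.3. Contents

Section 2 states the assumptions and two auxiliary lemmas. Section 3 presents the method and bounds its outer iterations. Sections 4 and 5 prove the upper and lower bounds on evaluations.

### 1.4. Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced norms of linear and multilinear maps, and $\|v\|_M^2=\langle v,Mv\rangle$. The convex hull of $Y$ is $\mathrm{co}(Y)$, and $J$ is the Jacobian of $c$. One *evaluation* returns $f$, $c$, $\nabla f$ and $J$ at one point.

## 2. Problem definition and auxiliary results

Given continuously differentiable $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, consider

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0. \tag{1}$$

As in [7], for $\epsilon\in(0,1)$ we call $x$ an *$\epsilon$-KKT point* if, for some $\lambda\in\mathbb R^m$,

$$\|c(x)\|\le\epsilon\quad\text{and}\quad\|\nabla f(x)+J(x)^T\lambda\|\le\epsilon. \tag{2}$$

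We use the following assumptions, in which $\Delta,L_f,L_c,H>0$.

**A1.** The starting point satisfies $\|c(x_0)\|^2\le\epsilon^2/2$.

**A2.** $f(x)\ge f_{low}:=f(x_0)-\Delta$ for all $x$.

**A3.** $\nabla f$ and $J$ are Lipschitz continuous, with constants $L_f$ and $L_c$, on
$$X=\mathrm{co}\{x: f(x)\le f(x_0)+4\Delta\}.$$

**A4($\nu$).** For $\nu\in(0,1]$, the functions $f$ and $c$ are twice differentiable, and $D^2f$ and $D^2c$ are $\nu$-Hölder continuous on $X$ with constant $H$. For $\nu=0$ nothing more is assumed, and $H:=\max\{L_f,L_c\}$.

A1–A3 are the assumptions of [7, Theorem 4.3] with two changes. Level sets need not be compact, and the factor $4$ in $X$ replaces the growth factor of the penalty parameter.

We centre the penalty at $c(x_0)$:

$$Q(x,\sigma)=f(x)+\frac\sigma2\|c(x)-c(x_0)\|^2 .$$

Then $Q(x_0,\sigma)=f(x_0)$ for every $\sigma$. By A2, any $z$ with $Q(z,\sigma)\le f(x_0)$ satisfies

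$$\sigma\|c(z)-c(x_0)\|^2\le2\Delta,\qquad Q(z,\sigma)-Q(x,\sigma)\le\Delta\quad\text{for all }x. \tag{3}$$

Call $\omega$ a *linearization modulus* if, for each $z\in X$, there are affine maps $a_z$ and $A_z$ such that, for all $r>0$,

$$\max\{\|\nabla f(x)-a_z(x)\|,\ \|J(x)-A_z(x)\|\}\le\omega(r)\quad\text{if }x\in X,\ \|x-z\|\le r. \tag{4}$$

Under A3 and A4($\nu$) we can take $\omega(r)=Hr^{1+\nu}$, using constant maps if $\nu=0$ and Taylor expansions otherwise.

**Lemma 2.1.** *Let $F$ be continuously differentiable, and suppose that $\|\nabla F-a\|\le\eta$ on a convex set $Y$ for some affine map $a$. Then, for $x,y\in Y$,*

$$\Big|F(y)-F(x)-\tfrac12\langle\nabla F(x)+\nabla F(y),y-x\rangle\Big|\le2\eta\|y-x\|.$$

*Moreover, if $\bar x$ is the mean of $y_0,\dots,y_{k-1}\in Y$, then $\|\nabla F(\bar x)-\frac1k\sum_i\nabla F(y_i)\|\le2\eta$.*

**Proof.** Write $F(y)-F(x)=\int_0^1\langle\nabla F(x+t(y-x)),y-x\rangle\,dt$. Both expressions vanish when $\nabla F$ is replaced by $a$. The triangle inequality gives the bounds. ∎

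**Lemma 2.2.** *Suppose that A1 and A2 hold, $Q(z,\sigma)\le f(x_0)$ and $\sigma\|c(x)-c(z)\|^2\le9\Delta$. If $\sigma\ge400\Delta\epsilon^{-2}$, then $\|c(x)\|\le\epsilon$.*

**Proof.** By (3), $\|c(x)-c(x_0)\|\le(3+\sqrt2)\sqrt{\Delta/\sigma}\le\epsilon/4$. Hence $\|c(x)\|\le\epsilon/\sqrt2+\epsilon/4<\epsilon$. ∎

## 3. Algorithm and outer iteration complexity analysis

The outer loop follows [7].

> **Algorithm 1. Accelerated quadratic penalty method**
>
> **Step 0.** Choose $\epsilon\in(0,1)$, $\alpha>1$, $\sigma_0\in[1,\epsilon^{-2}]$ and $x_0$ satisfying A1. Set $j:=0$.
>
> **Step 1.** Let $z$ minimize $Q(\cdot,\sigma_j)$ over $\{x_0,x_j\}$. Run Algorithm 2 from $z$ with $\sigma=\sigma_j$, obtaining $(x_{j+1},\lambda_{j+1})$.
>
> **Step 2.** If $\|c(x_{j+1})\|\le\epsilon$, stop. Otherwise set $\sigma_{j+1}=\alpha\sigma_j$, $j:=j+1$ and go to Step 1.

The inner solver works in *cycles*. A cycle applies heavy-ball iterations to $Q$ plus a proximal term on the constraint values, but measures progress with $Q$ alone. As Lemma 4.1 will show, the constraint values then stay nearly constant unless $Q$ decreases substantially. This allows us to average the multiplier estimates. We write $Q(x)$ for $Q(x,\sigma)$.

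> **Algorithm 2. Inner solver**
>
> **Step 0.** Given $\sigma$ and $z$, set $\ell:=1$.
>
> **Step 1 (new cycle).** Define
> $$\Psi(x)=Q(x)+\frac\sigma2\|c(x)-c(z)\|^2,\qquad M=\ell I+6\sigma J(z)^TJ(z).$$
> Set $y_0=z$, $v_0=0$, $v_1=-M^{-1}\nabla\Psi(z)$ and $k:=1$.
>
> **Step 2.** Set $y_k=y_{k-1}+v_k$ and $D_k=Q(z)-\min_{0\le i\le k}Q(y_i)$. If the inequality
> $$\Psi(y_k)\le\Psi(y_{k-1})+\langle\nabla\Psi(y_{k-1}),v_k\rangle+\tfrac12\|v_k\|_M^2 \tag{5}$$
> fails, set $\ell:=2\ell$ and go to Step 5.
>
> **Step 3.** If $D_k\ge\epsilon^2k^2/(32\ell)$, go to Step 4. Otherwise compute $\bar x=\frac1k\sum_{i=0}^{k-1}y_i$ and
> $$\bar\lambda=\sigma\big(c(z)-c(x_0)\big)+\frac{2\sigma}k\sum_{i=0}^{k-1}\big(c(y_i)-c(z)\big)+\frac{6\sigma}kJ(z)v_k .$$
> Return $(\bar x,\bar\lambda)$ if
> $$\|\nabla f(\bar x)+J(\bar x)^T\bar\lambda\|\le\epsilon\quad\text{and}\quad\sigma\|c(\bar x)-c(z)\|^2\le9D_k. \tag{6}$$
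> If (6) fails, go to Step 5.
>
> **Step 4.** Set $v_{k+1}=v_k-M^{-1}\nabla\Psi(y_k)$. If both
> $$\Psi(y_k)+\tfrac12\langle v_k,Mv_{k+1}\rangle\le\Psi(z)+D_k, \tag{7}$$
> $$12\sigma\|(J(y_k)-J(z))v_{k+1}\|^2\le\ell\|v_{k+1}\|^2 \tag{8}$$
> hold, set $k:=k+1$ and go to Step 2. Otherwise go to Step 5.
>
> **Step 5 (restart).** Replace $z$ by a minimizer of $Q$ over $\{y_0,\dots,y_k\}$ and go to Step 1.

Each inner iteration needs at most two evaluations, at $y_k$ and $\bar x$. Each cycle needs one factorization of $M$, which costs no evaluations. Since $Q(z)$ never increases, (3) holds in every cycle, and $0\le D_k\le\Delta$.

**Theorem 3.1.** *Suppose that A1 and A2 hold and that every call of Algorithm 2 terminates. Then Algorithm 1 returns an $\epsilon$-KKT point after at most $1+\lceil\log_\alpha\max\{1,400\Delta\sigma_0^{-1}\epsilon^{-2}\}\rceil$ calls. All its penalty parameters satisfy*

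$$\sigma_j\le\hat\sigma:=\max\{1,400\alpha\Delta\}\,\epsilon^{-2}. \tag{9}$$

**Proof.** By (6) and Lemma 2.2, the algorithm stops no later than the first $j$ with $\alpha^j\sigma_0\ge400\Delta\epsilon^{-2}$. This gives both bounds. At termination, (6) and the stopping test give (2). ∎

Termination of Algorithm 2 under A2 and A3 is proved in Lemma 4.4.

## 4. Worst-case evaluation complexity analysis

### 4.1. Analysis of one cycle

In this subsection A2 and A3 hold, and a cycle is fixed. Put $D_0=0$ and

$$d_i=c(y_i)-c(z),\qquad E_i=\Psi(y_i)+\tfrac12\langle v_i,Mv_{i+1}\rangle,\qquad \mathcal L(x)=f(x)+\sigma\langle c(z)-c(x_0),c(x)\rangle .$$

Expanding the square in $Q$ gives

$$\Psi(x)=\mathcal L(x)+\sigma\|c(x)-c(z)\|^2+\text{constant}. \tag{10}$$

Since $\nabla\Psi(y_i)=M(v_i-v_{i+1})$, we also have

$$\langle\nabla\Psi(y_{i-1}),v_i\rangle=2\big(E_{i-1}-\Psi(y_{i-1})\big)-\|v_i\|_M^2. \tag{11}$$

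If the cycle reaches iteration $k$, then (7) and (8) hold at the indices $0,\dots,k-1$. At index $0$ they are trivial.

**Lemma 4.1.** *If (5) holds at iteration $k$, then for $1\le i\le k$,*

$$\sigma\|d_i\|^2+\|v_i\|_M^2\le8D_k\quad\text{and}\quad\Psi(y_i)\le\Psi(z)+3D_k. \tag{12}$$

*In particular, $y_0,\dots,y_k\in X$.*

**Proof.** By (5), (11) and (7),

$$\Psi(y_{i-1})+\Psi(y_i)+\tfrac12\|v_i\|_M^2\le2E_{i-1}\le2\Psi(z)+2D_k .$$

As $\Psi(z)=Q(z)$, the definition of $D_k$ gives $\Psi(y_l)\ge\Psi(z)-D_k+\frac\sigma2\|d_l\|^2$ for $0\le l\le k$. Using this for $l=i-1$ and $l=i$ proves the first inequality. Using it only for $l=i-1$ proves the second. Finally, $f(y_i)\le\Psi(y_i)\le f(x_0)+3\Delta$. ∎

The next lemma shows that $\ell$ grows only like $\sqrt\sigma$.

**Lemma 4.2.** *If $\ell\ge2L_f+18L_c\sqrt{\sigma\Delta}$, then (5) holds. Consequently, throughout Algorithm 2,*

$$\ell\le\ell_\sigma:=\max\{1,\ 4L_f+36L_c\sqrt{\sigma\Delta}\}.$$

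**Proof.** Write $y=y_{k-1}$, $v=v_k$, $B=L_c\sqrt{\sigma\Delta}$ and $\mu=\sigma(c(z)-c(x_0))+2\sigma d_{k-1}$. By (3), and by Lemma 4.1 at iteration $k-1$ if $k\ge2$,

$$\|\mu\|\le(\sqrt2+2\sqrt8)\sqrt{\sigma\Delta}\le8\sqrt{\sigma\Delta},\qquad \Psi(z)-\Delta\le\Psi(y)\le\Psi(z)+3\Delta .$$

Let $\tau$ be the largest number in $[0,1]$ such that

$$\ell\tau^2\|v\|^2\le9\Delta\quad\text{and}\quad f(y+tv)\le f(x_0)+4\Delta\ \text{ for all }t\in[0,\tau].$$

By A3, the vector $e=c(y+\tau v)-c(y)-\tau J(y)v$ satisfies $\|e\|\le L_c\tau^2\|v\|^2/2$. Split $J(y)=J(z)+(J(y)-J(z))$ and use (8) at index $k-1$. This gives

$$\sigma\|\tau J(y)v+e\|^2\le3\sigma\tau^2\|J(z)v\|^2+\Big(\frac\ell4+\frac{27B^2}{4\ell}\Big)\tau^2\|v\|^2 .$$

Since $\ell\ge2L_f+18B$, we have $L_f/2+4B+27B^2/(4\ell)\le\ell/4$. Therefore, by (10),

$$\begin{aligned}\Psi(y+\tau v)-\Psi(y)-\tau\langle\nabla\Psi(y),v\rangle&\le\frac{L_f}2\tau^2\|v\|^2+\langle\mu,e\rangle+\sigma\|\tau J(y)v+e\|^2\\&\le\frac{\tau^2}2\|v\|_M^2 .\end{aligned} \tag{13}$$

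Combining (13) with (11), $\tau^2\le\tau$ and $E_{k-1}\le\Psi(z)+\Delta$, we obtain

$$\Psi(y+\tau v)+\frac{\tau^2}2\|v\|_M^2\le(1-\tau)\Psi(y)+\tau\big(2E_{k-1}-\Psi(y)\big)\le f(x_0)+3\Delta .$$

As $\Psi\ge f\ge f_{low}$, it follows that $f(y+\tau v)\le f(x_0)+3\Delta$ and $\ell\tau^2\|v\|^2\le8\Delta$. Both inequalities defining $\tau$ are thus strict at $\tau$. By continuity $\tau=1$, and (13) is (5). The bound on $\ell$ follows because $\ell$ is doubled only when (5) fails. ∎

We now show that every other restart comes with a large decrease of $Q$ per iteration.

**Lemma 4.3.** *Let $\omega$ be a linearization modulus, and let $r>0$ satisfy*

$$(1+\sqrt{2\sigma\Delta})\,\omega(r)\le\frac\epsilon{64}\quad\text{and}\quad\sigma L_c^2r^3\le\frac\epsilon{512}. \tag{14}$$

*If the cycle passes from Step 3 or Step 4 to Step 5 at iteration $k$, then*

$$k\le91\sqrt{\ell/r}\;\epsilon^{-3/2}D_k. \tag{15}$$

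**Proof.** Let $W=\max\{D_k,\epsilon^2k^2/(32\ell)\}$. We first show that $W>\epsilon r/16$. Suppose instead that $W\le\epsilon r/16$. By (12),

$$R:=\sum_{i=1}^k\|v_i\|\le k\sqrt{8D_k/\ell}\le\frac{16\sqrt{D_kW}}\epsilon\le r. \tag{16}$$

Hence $Y=\mathrm{co}\{y_0,\dots,y_k\}\subset X$ has diameter at most $R\le r$. By (3), (4) and (14), Lemma 2.1 applies to $\mathcal L$ on $Y$ with $\eta=\epsilon/64$. Also, (12) and (14) give, for $0\le i\le k$,

$$\sigma L_cr\max\{\|d_i\|,\sqrt6\,\|J(z)v_k\|\}\le L_cr\sqrt{8\sigma D_k}\le\sqrt{\sigma L_c^2r^3\epsilon/2}\le\frac\epsilon{32}. \tag{17}$$

*Case 1: the restart comes from Step 3.* Here $D_k<\epsilon^2k^2/(32\ell)$, so (12) gives

$$\frac\ell k\|v_k\|\le\frac{\sqrt{8\ell D_k}}k\le\frac\epsilon2. \tag{18}$$

We have $\sum_{i<k}\nabla\Psi(y_i)=-Mv_k$ and $\nabla\Psi(y_i)=\nabla\mathcal L(y_i)+2\sigma J(y_i)^Td_i$. Therefore

$$\begin{aligned}\nabla f(\bar x)+J(\bar x)^T\bar\lambda={}&-\frac\ell kv_k+\Big[\nabla\mathcal L(\bar x)-\frac1k\sum_{i<k}\nabla\mathcal L(y_i)\Big]\\&+\frac{2\sigma}k\sum_{i<k}\big(J(\bar x)-J(y_i)\big)^Td_i+\frac{6\sigma}k\big(J(\bar x)-J(z)\big)^TJ(z)v_k .\end{aligned} \tag{19}$$

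By (18), Lemma 2.1 and (17), its norm is at most $\epsilon/2+(1+2+\sqrt6)\epsilon/32<\epsilon$.

Next, expand $c$ at $\bar x$ and average over the $y_i$. The linear terms cancel, so $\|c(\bar x)-\frac1k\sum_{i<k}c(y_i)\|\le L_crR/2$. By (16), $R\le4\sqrt{D_kr/\epsilon}$. Thus

$$\sqrt\sigma\,\|c(\bar x)-c(z)\|\le\Big(\sqrt8+2\sqrt{\sigma L_c^2r^3/\epsilon}\Big)\sqrt{D_k}\le3\sqrt{D_k}.$$

So (6) holds, which contradicts the restart.

*Case 2: the restart comes from Step 4.* Here $W=D_k$. The recursion for $v_i$ gives

$$E_i-E_{i-1}=\Psi(y_i)-\Psi(y_{i-1})-\tfrac12\langle\nabla\Psi(y_{i-1})+\nabla\Psi(y_i),v_i\rangle .$$

Split the right-hand side according to (10). By Lemma 2.1, the contribution of $\mathcal L$ is at most $\epsilon\|v_i\|/32$. The contribution of the squared term equals

$$\sigma\langle d_i,\,d_i-d_{i-1}-J(y_i)v_i\rangle+\sigma\langle d_{i-1},\,d_i-d_{i-1}-J(y_{i-1})v_i\rangle .$$

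By A3 and (17), this is at most $\frac12\sigma L_c(\|d_i\|+\|d_{i-1}\|)\|v_i\|^2\le\epsilon\|v_i\|/32$. Summing and using (16), we get $E_k-\Psi(z)\le\epsilon R/16\le D_k$, which is (7).

Moreover, $\ell\ge\epsilon^2/(32W)\ge\epsilon/(2r)$. Hence (14) gives

$$12\sigma\|J(y_k)-J(z)\|^2\le12\sigma L_c^2r^2\le\ell .$$

So (8) also holds, which contradicts the restart.

We have proved that $W>\epsilon r/16$. We next check that $W\le4D_k$. In Case 2 this is immediate. In Case 1 we must have $k\ge2$: for $k=1$ we have $\bar x=z$, the right-hand side of (19) reduces to $-\ell v_1$, and (18) implies (6). Since iteration $k-1$ passed from Step 3 to Step 4,

$$D_k\ge D_{k-1}\ge\frac{\epsilon^2(k-1)^2}{32\ell}\ge\frac W4 .$$

Finally,

$$k\le\frac W\epsilon\sqrt{\frac{32\ell}W}\le\frac{4D_k}\epsilon\sqrt{\frac{512\,\ell}{\epsilon r}},$$

which implies (15). ∎

### 4.2. Total number of evaluations

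**Lemma 4.4.** *Suppose that A2 and A3 hold, $Q(z)\le f(x_0)$, and $r$ satisfies (14). Then Algorithm 2 terminates after at most*

$$\sqrt{\ell_\sigma}\left(91\Delta\,r^{-1/2}\epsilon^{-3/2}+20\sqrt\Delta\,\epsilon^{-1}+4\right) \tag{20}$$

*iterations. Such an $r$ always exists.*

**Proof.** For existence, take $\omega(r)=\max\{L_f,L_c\}r$ and $r$ small.

A cycle that reaches iteration $k$ satisfies $\epsilon^2(k-1)^2/(32\ell)\le D_{k-1}\le\Delta$. Its length is therefore at most $\sqrt\ell\,(1+\sqrt{32\Delta}/\epsilon)$. The cycles that end by doubling $\ell$ or by returning use distinct values $\ell\in\{1,2,4,\dots\}$, all at most $\ell_\sigma$. Summing the geometric series bounds their total length by $\sqrt{\ell_\sigma}(4+20\sqrt\Delta/\epsilon)$.

All other cycles satisfy (15). Each reduces $Q(z)$ by its final value $D_k$, and by (3) these reductions sum to at most $\Delta$. This gives the first term of (20). ∎

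**Theorem 4.5.** *Suppose that A1–A3 and A4($\nu$) hold for some $\nu\in[0,1]$. Then Algorithm 1 finds an $\epsilon$-KKT point of (1) with at most*

$$C\,\epsilon^{-2-\frac1{1+\nu}}$$

*evaluations of $f$, $c$ and their first derivatives. The constant $C$ depends only on $\Delta$, $L_f$, $L_c$, $H$ and $\alpha$.*

**Proof.** Below, $C$ denotes constants with the stated dependence. For $\sigma\ge1$, condition (14) holds with $\omega(r)=Hr^{1+\nu}$ and

$$r=\min\left\{\Big(\frac\epsilon{64H(1+\sqrt{2\sigma\Delta})}\Big)^{\frac1{1+\nu}},\ \Big(\frac\epsilon{512\,\sigma L_c^2}\Big)^{\frac13}\right\}.$$

Since $\sqrt{\ell_\sigma}\le C\sigma^{1/4}$, Lemma 4.4 bounds the cost of one call of Algorithm 2 by

$$C\sigma^{1/4}\epsilon^{-3/2}\left[\big(\sqrt\sigma/\epsilon\big)^{\frac1{2(1+\nu)}}+(\sigma/\epsilon)^{\frac16}\right].$$

This expression grows by a factor of at least $\alpha^{1/4}$ from one call to the next. Its sum over all calls is therefore at most a constant times its value at $\hat\sigma$. By (9), the total is at most

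$$C\epsilon^{-2}\left[\epsilon^{-\frac1{1+\nu}}+\epsilon^{-\frac12}\right]\le2C\epsilon^{-2-\frac1{1+\nu}}.$$

By Theorem 3.1, the output is an $\epsilon$-KKT point. ∎

On a fixed problem, continuity of the second derivatives is enough to improve on the order $\epsilon^{-3}$.

**Corollary 4.6.** *Fix twice continuously differentiable $f$ and $c$, where $f$ has compact level sets, and fix a feasible $x_0$ and $\alpha>1$. Then Algorithm 1 needs $o(\epsilon^{-3})$ evaluations as $\epsilon\to0$.*

**Proof.** A1–A3 hold and $X$ is compact. Uniform continuity of the second derivatives on $X$ gives a modulus $\omega(r)=o(r)$. Fix $K>0$. For all small $\epsilon$, the radius $r=K\epsilon^2$ satisfies (14) for every $\sigma\le\hat\sigma$. Summing (20) gives at most $C(K^{-1/2}\epsilon^{-3}+\epsilon^{-3/2})$ evaluations, with $C$ independent of $K$. As $K$ is arbitrary, the claim follows. ∎

## 5. Lower complexity bounds

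A *deterministic first-order method* chooses each evaluation point, and its output, as a function of the previous evaluations. It may know $\epsilon$, $x_0$, the dimensions and the constants in the assumptions.

### 5.1. Two families of problems

Fix $\epsilon\in(0,1/2]$ and $\nu\in[0,1]$, and set

$$r=\epsilon^{2/(1+\nu)},\qquad s=\lceil\sqrt r/\epsilon\rceil,\qquad N=\lceil1/(\epsilon r)\rceil,\qquad T=sN .$$

Since $\epsilon^2\le r\le\epsilon$,

$$s\le2\sqrt r/\epsilon,\qquad s\le N\le2/(\epsilon r),\qquad T\ge\epsilon^{-2-\frac1{1+\nu}}. \tag{21}$$

**The chain.** For $w\in\mathbb R^T$, put $u_j=w_{js}$ for $1\le j\le N$, with $u_0=1$ and $u_{N+1}=u_N$. Let $\xi_{js}=u_j/\sqrt s$ for $0\le j\le N$, and let $\xi_i=w_i$ when $s$ does not divide $i$. Define

$$S(w)=\frac{s^2}2\sum_{i=1}^T(\xi_i-\xi_{i-1})^2,\qquad P(w)=S(w)+\sum_{j=1}^N\Upsilon(u_j),$$

where

$$\Upsilon(u)=16\int_0^u\theta(v)^2\big(\theta(v)-1\big)\,dv .$$

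Here $\theta$ is a nondecreasing $C^\infty$ function with $\theta(v)=v$ on $[-1,1]$, specified below. For any such $\theta$,

$$\Upsilon\ge\Upsilon(1)=-\tfrac43,\qquad\Upsilon'(0)=0,\qquad-\Upsilon'(u)\ge8\theta(u)^2\ \text{ for }u<\tfrac12. \tag{22}$$

Let $U\in\mathbb R^{2T\times T}$ have orthonormal columns $U_1,\dots,U_T$. For $y\in\mathbb R^{2T}$, set

$$w=U^Ty/r,\qquad h(y)=80\epsilon^2r\,\big(P(w)-P(0)\big).$$

Since $P(0)=s/2$, (21) and (22) give $h\ge-160\epsilon^2rN\ge-320\epsilon$.

Fix two convex $C^\infty$ functions $\phi$ and $\chi$ on $\mathbb R$. The first satisfies $\phi(t)=-t$ for $t\le641$ and $\phi'(t)=1$ for $t\ge642$. The second is even, vanishes on $[-2,2]$, and satisfies $\chi'(t)=1$ for $t\ge3$. Put

$$f_0(t,y)=\phi(t)+\epsilon\big(\sqrt{1+\|y\|^2}-1\big).$$

**Problem I.** Fix a function $\theta$ that is constant on $(-\infty,-2]$ and on $[2,\infty)$. The variable is $x=(t,y)$, and

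$$f=f_0(t,y),\qquad c=c_0=\epsilon t+h(y).$$

**Problem II.** Take $\nu=1$, so that $r=\epsilon$, and take $\theta(v)=v$. The variable is $x=(t,y,z)$ with $z\in\mathbb R^N$. With $a_j=\langle U_{js},y\rangle=\epsilon u_j$, define

$$f=f_0(t,y)+\sum_{j=1}^N\big(\chi(a_j)+\chi(z_j)\big),$$

$$c_j=\epsilon z_j-a_j^2\quad(1\le j\le N),\qquad c_0=\epsilon t+h(y)-\frac{320}\epsilon\sum_{j=1}^Nc_j^2 .$$

In Problem II, $\Upsilon(u)=4u^4-\frac{16}3u^3$, so $h$ contains the terms $320a_j^4/\epsilon$. Their fourth derivatives are large, but the last sum in $c_0$ cancels them:

$$c_0=\epsilon t+80\epsilon^3\big(S(w)-S(0)\big)+80\sum_{j=1}^N\Big(8z_ja_j^2-\frac{16}3a_j^3-4\epsilon z_j^2\Big). \tag{23}$$

Both problems start at $x_0=0$, which is feasible, and satisfy A2 with $\Delta=642$.

### 5.2. Location of the approximate KKT points

Write $\gamma_j=2u_j-u_{j-1}-u_{j+1}$ for $1\le j\le N$.

**Lemma 5.1.** *Suppose that $\gamma_j\ge7\min\{u_j^2,1\}-\frac18$ for every $j\in\{1,\dots,N\}$ with $u_j<\frac12$. Then $u_j\ge\frac12$ for all $j$.*

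**Proof.** If $\min_ju_j$ is negative, then $\gamma_j\le0$ at a minimizing index $j\le N$, so $u_j^2\le1/56$ there. Hence $u_j\ge-1/7$ for all $j$.

Now suppose that $j$ is the first index with $u_j<1/2$. Then $|u_j|<1$ and $u_{j-1}\ge1/2$, so

$$u_{j+1}=2u_j-u_{j-1}-\gamma_j\le2u_j-7u_j^2-\tfrac38\le\tfrac17-\tfrac38<-\tfrac17 .$$

This is a contradiction. ∎

**Lemma 5.2.** *Every $\epsilon$-KKT point of Problem I or Problem II satisfies $\langle U_T,y\rangle\ne0$.*

**Proof.** Let $(x,\lambda)$ satisfy (2). From $\|c(x)\|\le\epsilon$ and $h\ge-320\epsilon$ we get $t\le641$. The $t$-component of the stationarity condition is then $|-1+\epsilon\lambda_0|\le\epsilon$, so $\lambda_0\ge1/(2\epsilon)$.

Fix $j\in\{1,\dots,N\}$ with $u_j<1/2$. Define $b\in\mathbb R^T$ by

$$b_{js}=1,\qquad b_i=s^{-1/2}\max\{0,\,1-|i-js|/s\}\quad(i\ne js).$$

Then $\|b\|\le2$, and $b$ vanishes at the other multiples of $s$. Along $b$, the difference $\xi_i-\xi_{i-1}$ changes at rate $s^{-3/2}$ for $(j-1)s<i\le js$. It changes at rate $-s^{-3/2}$ for $js<i\le\min\{(j+1)s,T\}$, and is constant for all other $i$. The resulting sums telescope, giving $\langle\nabla S(w),b\rangle=\gamma_j$. Thus

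$$\langle\nabla h(y),Ub\rangle=80\epsilon^2\big(\gamma_j+\Upsilon'(u_j)\big).$$

In Problem I, take the direction $d=(0,Ub)$. Then $\|d\|\le2$ and $\langle\nabla f,d\rangle\le2\epsilon$.

In Problem II, take $d=(0,Ub,2u_je_j)$, where $e_j$ is the $j$th coordinate vector of $\mathbb R^N$. Then $\|d\|\le3+u_j^2$, and $\langle\nabla c_i,d\rangle=0$ for every $i\ge1$. Moreover,

$$\langle\nabla f,d\rangle\le2\epsilon+\chi'(a_j)+2u_j\chi'(z_j).$$

Here $\chi'(a_j)\le0$, because $a_j<2$. Approximate feasibility gives $-1\le z_j\le1+\epsilon u_j^2$. Hence $\chi'(z_j)\ge0$, with equality if $0\le u_j<1/2$. It follows that $u_j\chi'(z_j)\le0$, so again $\langle\nabla f,d\rangle\le2\epsilon$.

In both problems $\langle\nabla c_0,d\rangle=\langle\nabla h,Ub\rangle$. Therefore

$$-\epsilon\|d\|\le\langle\nabla f+J^T\lambda,d\rangle\le2\epsilon+80\epsilon^2\lambda_0\big(\gamma_j+\Upsilon'(u_j)\big).$$

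Since $80\epsilon^2\lambda_0\ge40\epsilon$, (22) yields

$$\gamma_j\ge8\theta(u_j)^2-\frac{2+\|d\|}{40}\ge7\min\{u_j^2,1\}-\frac18 .$$

Lemma 5.1 now gives $\langle U_T,y\rangle=ru_N\ge r/2$. ∎

### 5.3. Optimality of the exponents

**Theorem 5.3.** *There are absolute constants $C,C_2,C_3,\dots$ such that the following hold for every $\epsilon\in(0,1/2]$ and every deterministic first-order method.*

*(a) For each $\nu\in[0,1]$, there is a problem with $m=1$, satisfying A1–A3 and A4($\nu$) with $\Delta,L_f,L_c,H\le C$, on which the method needs at least $\epsilon^{-2-1/(1+\nu)}$ evaluations to output an $\epsilon$-KKT point.*

*(b) There is a problem with $m=\lceil\epsilon^{-2}\rceil+1$ polynomial constraints of degree at most three, satisfying A1 and A2 with $\Delta\le C$ and*

$$\|D^pf(x)\|\le C_p,\qquad\|D^pc(x)\|\le C_p\qquad\text{for all }x\in X,\ p\ge2,$$

*on which the method needs at least $\epsilon^{-5/2}$ evaluations to output an $\epsilon$-KKT point.*

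*In both cases $x_0$ is feasible, $f$ is a convex $C^\infty$ function with compact level sets, and $n$ depends on $\epsilon$.*

**Proof.** We use Problem I for (a) and Problem II for (b). Their objectives are smooth, convex and coercive.

*Bounds on the derivatives.* The restriction of $\sqrt{1+\|y\|^2}$ to a line with unit speed has the form $\sqrt{\beta^2+(\tau-\tau_0)^2}$ with $\beta\ge1$. Hence the derivatives of $f_0$ of each order $p\ge2$ are bounded by a constant depending only on $p$. Since $\|\nabla^2S\|\le4s^2$, (21) shows that the quadratic function $80\epsilon^2rS(U^Ty/r)$ has Hessian norm at most $1280$.

In Problem I, $\Upsilon''$ is bounded and Lipschitz continuous. It is therefore $\nu$-Hölder continuous with a constant independent of $\nu$. In the coordinates $U^Ty$, the remaining part of $\nabla^2h$ is diagonal, with nonzero entries of the form $80\epsilon^2r^{-1}\Upsilon''(u_j)$. Its norm is $\mathcal O(\epsilon^2/r)=\mathcal O(1)$, and its Hölder constant is $\mathcal O(\epsilon^2/r^{1+\nu})=\mathcal O(1)$.

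In Problem II, convexity gives $X=\{f\le4\Delta\}$. On this set $\chi(a_j),\chi(z_j)\le5\Delta$, so $|a_j|,|z_j|\le3+5\Delta$. The sums over $j$ in $f$ and in (23) consist of functions of the mutually orthogonal pairs of coordinates $(a_j,z_j)$. On $X$, their derivatives of each order are bounded independently of $j$ and $\epsilon$. For $p\ge2$, the $p$th derivative of such a sum has norm at most the largest norm among its terms. Finally, $(c_1,\dots,c_N)$ is quadratic, with second derivative of norm at most $2$. This proves the stated bounds.

*Choice of $U$.* Apart from $f_0$, which does not involve $U$, all functions depend on $y$ only through $w$. Suppose that $w_i=0$ for all $i\ge k$. Then their partial derivatives with respect to $w_i$ vanish for all $i>k$, whatever the values of $t$ and $z$. Indeed, $S$ couples only neighbouring coordinates, $\Upsilon'(0)=\chi'(0)=0$, and $\partial c_j/\partial a_j=-2a_j$.

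Run the method, and treat its output as one further evaluation point. Let $y^{(k)}$ be the $y$-component of its $k$th point, for $k\le T$. When this point is produced, choose a unit vector $U_k$ orthogonal to $y^{(1)},\dots,y^{(k)}$ and to $U_1,\dots,U_{k-1}$. This is possible in $\mathbb R^{2T}$. If the method stops early, complete $U$ with orthonormal columns orthogonal to all the $y^{(k)}$.

At the $k$th point we then have $w_i=0$ for all $i\ge k$. The $k$th evaluation therefore depends only on $U_1,\dots,U_k$, and all answers agree with the final matrix $U$. Each of the first $T$ points satisfies $\langle U_T,y\rangle=0$, so by Lemma 5.2 none is an $\epsilon$-KKT point. At least $T$ evaluations are thus required, and (21) completes the proof. ∎

## 6. Conclusion

Under A1–A3 and $\nu$-Hölder continuity of the second derivatives, a quadratic penalty method finds an $\epsilon$-KKT point with $\mathcal O(\epsilon^{-2-1/(1+\nu)})$ first-order evaluations and no constraint qualification. For Lipschitz second derivatives, this lowers the $\mathcal O(\epsilon^{-4})$ bound of [7] to $\mathcal O(\epsilon^{-5/2})$, at the arithmetic cost of one matrix factorization per cycle.

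No deterministic first-order method has a better order that is uniform in $n$ and $m$. In the same sense, smoothness beyond Lipschitz second derivatives brings no further gain, although it does for unconstrained problems. Our lower bounds do not cover randomized methods. They also leave open whether higher smoothness helps when the number of constraints is fixed.

## References

[1] Y. Carmon, J.C. Duchi, O. Hinder, and A. Sidford, *"Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions*, Proceedings of ICML, 2017.

[2] Y. Carmon, J.C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points II: First-order methods*, Math. Program. 185 (2021), pp. 315–355.

[3] C. Cartis, N.I.M. Gould, and Ph.L. Toint, *On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming*, SIAM J. Optim. 21 (2011), pp. 1721–1739.

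[4] D. Drusvyatskiy and C. Paquette, *Efficiency of minimizing compositions of convex functions and smooth maps*, Math. Program. 178 (2019), pp. 503–558.

[5] L. El Bourkhissi and I. Necoara, *Complexity of linearized quadratic penalty for optimization with nonlinear equality constraints*, arXiv:2402.15639.

[6] F. Goyens and G.N. Grapiglia, *Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints*, arXiv:2601.02134.

[7] G.N. Grapiglia, *Worst-case evaluation complexity of a quadratic penalty method for nonconvex optimization*, Optim. Methods Softw. (2023), DOI: 10.1080/10556788.2023.2189711.

[8] X. Jiang, C. He, J. Li, M. Hong, and S. Zhang, *LUR framework: Solving nonconvex inequality-constrained problems with unconstrained algorithms at their optimal rates*, arXiv:2612.12556.

[9] H. Li and Z. Lin, *Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity*, arXiv:2201.11411.

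[10] Q. Lin, R. Ma, and Y. Xu, *Inexact proximal-point penalty methods for constrained non-convex optimization*, arXiv:1908.11518.

[11] N. Marumo and A. Takeda, *Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians*, arXiv:2303.01073.

[12] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] D. Zhou, *Sharp first-order lower bounds for higher-order smooth nonconvex optimization*, arXiv:2606.05438.

[14] *The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness*, arXiv:2612.32206.
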